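# Instance-optimal policy evaluation with linear function approximation at the optimal sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider policy evaluation with $d$ features of norm at most one, feature covariance at least $\mu I$, and effective horizon $H$. Li, Lan and Pananjady showed that variance-reduced temporal difference learning reaches squared error $\epsilon$ from $O(\mu^{-1}H^2\log(1/\epsilon)+\mathfrak M/\epsilon)$ independent transitions, where $\mathfrak M$ is the local asymptotic minimax risk of the instance. We improve this to

$$\frac H\mu\log\frac1\epsilon+\sqrt{\frac{H\min\{d,H\}\,\mathfrak M}{\mu\epsilon}}+\frac{\mathfrak M}{\epsilon},$$

up to constants and an additive $\mu^{-1}H\log^2(2H)$. We prove that all three terms are necessary for every estimator. Instance-optimality therefore begins at about $\mu^{-1}H\min\{d,H\}$ samples, which is linear in the horizon when the dimension is fixed. The algorithm reweights independent transitions so that they imitate a cancellation that occurs along a trajectory. Its leading constant can be made arbitrarily close to one, and on some instances its leading term is polynomially smaller than $\mathfrak M/\epsilon$. The improvement in the horizon extends to Markovian observations.

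## 1 Introduction

Many reinforcement learning methods repeatedly estimate the value function of a fixed policy from observed transitions. When there are many states, the estimate is restricted to the span of a few features and is usually computed by temporal difference (TD) learning. Its error has a deterministic part, inherited from the initial point, and a stochastic part, caused by sampling. One would like both to be small, and the second to reflect the difficulty of the particular instance.

Li, Lan and Pananjady [12] obtained such a guarantee for their variance-reduced fast TD algorithm (VRFTD). Scale the features to have norm at most one, and let their covariance have spectrum in $[\mu,\beta]$. Put $\kappa=\beta/\mu$ and $H=1/(1-\gamma)$, where $\gamma$ is the discount factor. Their main theorem reduces an initial squared error $\Delta_0$ to $\epsilon$ using a number of independent samples of order

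$$\kappa H\log\frac{\Delta_0}{\epsilon}+\frac{\varsigma^2H^2}{\mu}\log\frac{\Delta_0}{\epsilon}+\frac{\mathfrak M}{\epsilon}.\tag{1}$$

The noise parameter $\varsigma^2$ is at most $4$ and is in general of order one. They prove lower bounds corresponding to the first term (for bounded $\kappa$) and to the last. The middle term is justified only informally, although it determines when the instance-dependent rate takes effect. This leads to our question:

> *How many samples are needed before the instance-optimal rate can be attained, and what is the best possible error before that point?*

### 1.1 Related work

TD learning is due to Sutton [20]. With linear features, it was analyzed asymptotically in [21] and in finite time in [2, 9]. Instance-optimality was studied for tabular problems by Khamaru et al. [7], and for projected equations and Markovian data by Mou et al. [14, 15]. The closest work to ours is [12], whose approach was later carried over to distributional TD [6].

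Sharper bounds for averaged TD appear in [11, 19], and Kobeissi and Berthier [8] recently obtained a rate free of $\mu$ under a coarser measure of noise. For tabular problems with a generative model, Li et al. [10] reach a sample size linear in $H$, again with a coarser variance functional. To our knowledge, no earlier result attains $O(\mathfrak M/N)$ with general features from $N=o(H^2)$ independent transitions, or determines the minimax second-order term.

We use several existing ideas.

- The Dirichlet norm of TD comes from [17, 13]. Mustafin et al. [16] used it to analyze variance-reduced TD with short epochs, and a related second-moment inequality appears in [9].
- Geometrically growing recentering batches follow [5, 7, 12].
- Our weights are a form of calibration [4], computed by a recursion resembling the self-balancing walk [1]. We analyze them with the Widrow–Hoff loss bound of [3].
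- The variance reduction available from equal marginals is known in semiparametric statistics [18].

### 1.2 Contributions and organization

- **Lower bound.** Theorem 1 bounds the risk of all estimators at finite sample sizes. It contains a second-order term $H\min\{d,H\}\mathfrak M/(\mu N^2)$.
- **Algorithms in the i.i.d. setting.** Theorem 2 recovers (1) and shows that the coefficient of the logarithm can be made linear in $H$. Our main result, Theorem 3, matches the lower bound in every term.
- **Markovian setting.** Theorem 4 obtains the same improvement in the horizon from one trajectory, using $O(d)$ memory.

Section 2 sets up the problem, and Sections 3–5 state these results. All proofs are in Section 6.

### 1.3 Notation

For positive definite $W$, let $\|x\|_W^2=x^\top Wx$. For a norm $\|\cdot\|_\bullet$ and a random vector $X$, let $[X]_\bullet=(\mathbb E\|X\|_\bullet^2)^{1/2}$. Matrices carry the Frobenius inner product, and $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm of a linear map. The letters $c,C$ denote positive universal constants, and $C_\delta$ is bounded by a polynomial in $1/\delta$.

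## 2 Background and problem setting

### 2.1 Markov reward processes and linear function approximation

An instance consists of a finite ergodic chain with kernel $P$ and stationary distribution $\pi>0$, rewards $R(s,s')$, a discount $\gamma\in(0,1)$, and features $\psi(s)\in\mathbb R^d$. By rescaling, we assume $\|\psi(s)\|_2\le1$.

For a transition $\xi=(s,s',R(s,s'))$ with $s\sim\pi$ and $s'\sim P(s,\cdot)$, write $\psi=\psi(s)$ and $\psi'=\psi(s')$. Define

$$\widetilde A=\psi(\psi-\gamma\psi')^\top,\qquad \widetilde g(\theta,\xi)=\widetilde A\theta-R(s,s')\psi,$$

$$A=\mathbb E\widetilde A,\qquad S=\tfrac12(A+A^\top),\qquad B=\mathbb E\psi\psi^\top.$$

We are given $0<\mu\le\beta\le1$ with $\mu I\preceq B\preceq\beta I$. Two recurring quantities are

$$n_\star=H/\mu,\qquad d_H=\min\{d,H\}.$$

The target $\bar\theta$ solves $\mathbb E\widetilde g(\bar\theta,\xi)=0$, and $\bar v=\psi(\cdot)^\top\bar\theta$ solves the projected Bellman equation. The loss $\|\theta-\bar\theta\|_B^2$ is the squared $\pi$-weighted distance between the corresponding value functions. As in [12], Young's inequality turns a bound on this loss into an oracle inequality for the true value function $v^*$. For an initial point $\theta_0$, put $\Delta_0=\|\theta_0-\bar\theta\|_B^2$.

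### 2.2 Observation models and noise

In the *i.i.d. model* we observe independent copies of $\xi$. In the *Markovian model* we observe the successive transitions of one trajectory. The trace functional in the main theorem of [12] equals

$$\mathfrak M=\mathbb E\|A^{-1}\widetilde g(\bar\theta,\xi)\|_B^2.$$

Let $\mathsf V(u)=\mathbb E\|(\widetilde A-A)u\|_2^2$, and let $\varsigma,\nu>0$ satisfy

$$\mathsf V(u)\le\varsigma^2\|u\|_B^2,\qquad \mathsf V(u)\le\nu\|u\|_S^2\qquad\text{for all }u.$$

The first condition is the variance assumption of [12]. The second adds no restriction: by Lemma 1 below, both $\nu=2$ and $\nu=H\varsigma^2$ are valid, as is $\varsigma=2$.

## 3 Lower bound in weighted $\ell_2$-norm

Fix $d,\gamma,\mu$ and numbers $\Delta,\mathfrak m>0$. Let $\mathcal C$ be the class of instances with $B\succeq\mu I$, $\|\bar\theta\|_B^2\le\Delta$ and $\mathfrak M\le\mathfrak m$. Define

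$$\mathcal R_N=\inf_{\widehat\theta}\sup_{\mathcal C}\mathbb E\|\widehat\theta-\bar\theta\|_B^2.$$

The estimator sees $N$ i.i.d. transitions. It may know the state space, the features and the parameters of the class.

**Theorem 1.** *Let $d\ge2$, $\gamma\ge1/2$, $\mu\le1/(64d)$ and $N\ge n_\star$. Then*

$$\mathcal R_N\ge c\,\Delta e^{-4N/n_\star}+c\min\Big\{\Delta,\ \frac{\mathfrak m}{N}\Big(1+\frac{n_\star d_H}{N}\Big)\Big\}.\tag{2}$$

The proof is in Section 6.2.

Since $\operatorname{tr}B\le1$ forces $\mu\le1/d$, the condition on $\mu$ costs only a constant. Taking $\Delta$ of the order of the second entry in the minimum shows that the risk can exceed $\mathfrak m/N$ by a factor of order $n_\star d_H/N$. All the hard instances have bounded condition number.

## 4 Algorithms for policy evaluation in the i.i.d. setting

A *batch* of $n$ fresh samples with weights $p_i$ defines

$$\widehat g(\theta)=\frac1n\sum_{i=1}^np_i\widetilde g(\theta,\xi_i),\qquad \widehat A=\frac1n\sum_{i=1}^np_i\widetilde A_i.$$

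It is *plain* if every $p_i=1$. Each batch is applied to a single vector, so the number of batches measures oracle complexity.

Both algorithms call the following approximate solver for $Au=y$. Throughout, $T=\lceil1152\kappa H\rceil$.

> **Subroutine $\mathrm{TD}_m(y)$.** Set $u_0=0$. For $t=0,\dots,T-1$, draw a plain batch of size $m$ and set $u_{t+1}=u_t-(\widehat Au_t-y)/(4\beta)$. Return $T^{-1}\sum_{t<T}u_t$.

### 4.1 A warm-up algorithm: short epochs

> **Algorithm 1.** Input: $\theta_0$, an integer $K\ge1$, and $N>0$.
>
> For $k=1,\dots,K$, let $m_k=\lceil144\nu/\beta+2^{k-K}N/T\rceil$. Draw a plain batch of size $Tm_k$ and set $\theta_k=\theta_{k-1}-\mathrm{TD}_{m_k}(\widehat g(\theta_{k-1}))$.

**Theorem 2.** *Algorithm 1 uses $O(d)$ memory, $K(T+1)$ batches and at most $4N+CK(\kappa H+\nu n_\star)$ samples. It satisfies*

$$\mathbb E\|\theta_K-\bar\theta\|_B^2\le2\Big(1+\frac{H\varsigma^2}{\nu}\Big)16^{-K}\Delta_0+\frac{10\mathfrak M}{N}\Big(1+\frac{C\varsigma^2H^2}{\mu N}\Big).$$

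The proof is in Section 6.3.

The choice $\nu=H\varsigma^2$ recovers both (1) and the oracle complexity of VRFTD. The choice $\nu=2$ shortens the minimal epoch to $O(H/\mu)$ samples. The second-order term still contains $H^2$, however, so it misses (2) when $d\ll H$.

### 4.2 Balanced variance-reduced temporal difference learning

Let $D=\psi\psi^\top-\psi'\psi'^\top$. Stationarity gives $\mathbb ED=0$. Hence

$$\widetilde A-D=(\psi'-\gamma\psi)\psi'^\top\tag{3}$$

is a second unbiased estimate of $A$. Its temporal difference stands on the left, where it offsets the amplification by $A^{-1}$.

We cannot simply use (3) in place of $\widetilde A$, because that changes the noise at $\bar\theta$ and loses the leading term $\mathfrak M$. Along a trajectory no choice is needed, since the matrices $D$ telescope and the two estimates nearly agree. We create a similar cancellation in independent data.

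Fix $\delta\in(0,1/4]$. A batch is *balanced* if its weights are given by

$$G_0=0,\qquad p_i=1-\tfrac\delta2\langle D_i,G_{i-1}\rangle,\qquad G_i=G_{i-1}+p_iD_i.\tag{4}$$

These weights depend only on the features. They are computed in one sequential pass, with $O(d^2)$ memory and $O(d^2)$ operations per sample.

> **Algorithm 2.** Input: $\theta=\theta_0$, an integer $K\ge1$, $N>0$, and $\delta$. Set
> $$\bar n=n_\star,\quad n_\circ=\lceil3000\bar n/\delta^6\rceil,\quad m=\lceil288/\beta\rceil,\quad L=\lceil\log_4(12\sqrt H/\delta^3)\rceil.$$
> A *batch of level $x$* is a balanced batch of size $n_\circ+\lceil x\rceil$.
>
> **Phase I.** For $k=1,\dots,K$, draw a batch of level $2^{k-K}\delta N$ and set $\theta\leftarrow\theta-\mathrm{TD}_m(\widehat g(\theta))$.
>
> **Phase II.** For $l=1,\dots,L$, with $x_l=\delta^{L-l}N$:
> 1. Draw a batch of level $x_l$. Set $y=\widehat g(\theta)$ and $u_0=0$.
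> 2. For $j=1,\dots,L$, draw a batch of level $4^{j-L}\delta x_l$ and set $u_j=u_{j-1}+\mathrm{TD}_m(y-\widehat Au_{j-1})$.
> 3. Set $\theta\leftarrow\theta-u_L$.
>
> Output $\widehat\theta=\theta$.

For $N>0$, define

$$\mathfrak M_N=\inf_\Lambda\Big\{\mathbb E\big\|B^{1/2}A^{-1}\widetilde g(\bar\theta,\xi)-\Lambda(D)\big\|_2^2+\frac{2\|\Lambda\|_{\rm HS}^2}{\delta N}\Big\},$$

where $\Lambda$ ranges over linear maps $\mathbb R^{d\times d}\to\mathbb R^d$. Taking $\Lambda=0$ gives $\mathfrak M_N\le\mathfrak M$.

**Theorem 3 (main result).** *Algorithm 2 uses at most*

$$(1+6\delta)N+C_\delta n_\star\big(K+\log^2(2H)\big)$$

*samples, in at most $C_\delta\kappa H(K+\log^2(2H))$ batches. On every instance,*

$$\mathbb E\|\widehat\theta-\bar\theta\|_B^2\le16^{-K}\Delta_0+(1+7\delta)\Big(1+\frac{C_\delta n_\star d_H}{N}\Big)\frac{\mathfrak M_N}{N}.\tag{5}$$

*If $d\ge H$, one may use plain batches and $O(d)$ memory, and (5) then holds with $\mathfrak M$ in place of $\mathfrak M_N$.*

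The proof is in Section 6.4.

For $\epsilon\le\Delta_0$, choosing $K$ and $N$ in (5) gives squared error $\epsilon$ from

$$(1+C\delta)\frac{\mathfrak M}{\epsilon}+C_\delta\left\{\frac H\mu\Big(\log\frac{\Delta_0}{\epsilon}+\log^2(2H)\Big)+\sqrt{\frac{Hd_H\mathfrak M}{\mu\epsilon}}\right\}\tag{6}$$

samples.

**Comparing the upper and lower bounds.** Suppose $N\ge Cn_\star\log^2(2H)$ samples are available. Run Algorithm 2 from zero with $\beta=1$, $\delta=1/4$, $K=\lfloor cN/n_\star\rfloor$ and input $N/5$. Return zero instead if its risk bound $\Delta$ is smaller. This gives

$$\mathcal R_N\le\Delta e^{-cN/n_\star}+C\min\Big\{\Delta,\ \frac{\mathfrak m}{N}\Big(1+\frac{n_\star d_H}{N}\Big)\Big\},$$

which matches (2) up to the values of the constants. Thus, for the parameters in Theorem 1 and $\epsilon\le c\Delta$, the minimax sample complexity has order

$$n_\star\log(\Delta/\epsilon)+\sqrt{n_\star d_H\mathfrak m/\epsilon}+\mathfrak m/\epsilon,$$

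up to an additive $O(n_\star\log^2(2H))$.

**Comparing with related work.** The square root in (6) is at most $\mathfrak M/\epsilon+Hd_H/\mu$. So the overhead $\mu^{-1}H^2\log(\Delta_0/\epsilon)$ in (1) becomes at most

$$\mu^{-1}H\big\{\log(\Delta_0/\epsilon)+\log^2(2H)+\min\{d,H\}\big\}.$$

The informal argument for $H^2$ in [12] is that noisy problems need that many samples to reach constant error. Theorem 3 shows that no separate term of this size is needed when $d\ll H$.

**Improving the leading term.** Take two states $s\in\{\pm1\}$ with indicator features, reward $R(s,s')=s$, and switching probability $q=H^{-2/3}$, for large $H$. Put $\lambda=H^{-1}+2\gamma q$. The TD error at $\bar\theta$ is

$$\zeta=\gamma\lambda^{-1}\{(s-s')-2qs\},\qquad \mathbb E\zeta^2\asymp1/q.$$

In a suitable orthonormal basis, $B^{1/2}A^{-1}\widetilde g(\bar\theta,\xi)=(H\zeta,s\zeta/\lambda)$. Hence $\mathfrak M\asymp H^{8/3}$. Since $s-s'$ is linear in $D$, we may subtract $H\gamma\lambda^{-1}(s-s')$ from the first coordinate. This gives $\mathfrak M_N\le C_\delta H^2$ for $N\ge H^{4/3}$, a gain of order $H^{2/3}$.

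This is consistent with the local lower bound of [12]. Its alternatives allow a nonstationary sampling distribution, whereas both their upper bound and ours assume $s\sim\pi$.

## 5 Algorithm for policy evaluation in the Markovian setting

Let $\tau\ge1$ be an integer such that

$$\max_{s,s'}|P^\tau(s,s')/\pi(s')-1|\le1/2.$$

If $|P^t(s,s')-\pi(s')|\le C_P\rho^t$, as assumed in [12], then any $\tau\ge\log(2C_P/\pi_{\min})/\log(1/\rho)$ works. This is essentially the number of samples that their algorithm discards before a batch. For a stationary trajectory $(\xi_t)$, define

$$\mathfrak M_{\rm Mkv}=\sum_{t\in\mathbb Z}\mathbb E\big\langle A^{-1}\widetilde g(\bar\theta,\xi_0),A^{-1}\widetilde g(\bar\theta,\xi_t)\big\rangle_B.$$

> **Algorithm 3.** Run Algorithm 2 with $\bar n=6\tau n_\star$ and $m=5\tau\lceil288/\beta\rceil$. Make every batch a plain batch of consecutive transitions. Before each batch, discard $\tau\lceil\log_2(Q/\delta)\rceil$ transitions, where $Q$ is the total number of batches.

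**Theorem 4.** *Algorithm 3 uses $O(d)$ memory and $Q\le C_\delta\kappa H(K+\log^2(2H))$ batches. Its trajectory has length at most*

$$(1+6\delta)N+C_\delta\tau n_\star\big(K+\log^2(2H)\big)+\tau Q\lceil\log_2(Q/\delta)\rceil.$$

*From any initial state,*

$$\mathbb E\|\widehat\theta-\bar\theta\|_B^2\le16^{-K}\Delta_0+(1+7\delta)\Big(1+\frac{C_\delta\tau n_\star d_H}{N}\Big)\Big(\frac{\mathfrak M_{\rm Mkv}}N+\frac{8\tau^2\mathfrak M}{N^2}\Big).$$

*If $\bar v=v^*$, the last factor may be replaced by $\mathfrak M/N$.*

The proof is in Section 6.5.

Both terms in the last factor also occur in the Markovian theorem of [12]. That theorem needs order $\tau\varsigma^2H^2/\mu$ samples in every epoch. Up to logarithms, ours needs $\tau H/\mu$ per epoch and $\tau Hd_H/\mu$ once.

## 6 Proofs

### 6.1 Preliminary supporting lemmas

**Lemma 1.** *The following hold.*

*(a) $I/n_\star\preceq B/H\preceq S\preceq2B$.*

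*(b) The second-moment matrices of $\psi-\gamma\psi'$ and $\psi'-\gamma\psi$ are at most $2S$.*

*(c) $\|A^{-1}x\|_S\le\|x\|_{S^{-1}}$ and $\|Au\|_2^2\le2\beta\|u\|_S^2$.*

*Proof.* Stationarity and Cauchy–Schwarz give $|\mathbb E(u^\top\psi)(u^\top\psi')|\le\|u\|_B^2$, which implies (a). Both matrices in (b) equal $2S-(1-\gamma^2)B$.

For (c), let $u=A^{-1}x$. Then $\|u\|_S^2=u^\top x\le\|u\|_S\|x\|_{S^{-1}}$. Finally, (b) gives $x^\top Au\le\sqrt2\|x\|_B\|u\|_S$ for all $x,u$. ∎

**Lemma 2.** *If $m\ge\nu/\beta$, then for every $u$,*

$$\mathbb E\|\mathrm{TD}_m(Au)-u\|_S^2\le\frac{4\beta}{T}\|u\|_2^2+\frac{\mathsf V(u)}{2\beta m}.$$

*In particular, for $m\ge288/\beta$,*

$$[\mathrm{TD}_m(Au)-u]_S\le\|u\|_S/12.\tag{7}$$

*Proof.* Put $\eta=1/(4\beta)$ and $r_t=u_t-u$. We have $\mathsf V(u_t)\le2\nu\|r_t\|_S^2+2\mathsf V(u)$. Conditionally on the past, Lemma 1(c) gives

$$\begin{aligned}\mathbb E\|r_{t+1}\|_2^2&\le\|r_t\|_2^2-2\eta\|r_t\|_S^2+\eta^2\|Ar_t\|_2^2+\eta^2\mathsf V(u_t)/m\\&\le\|r_t\|_2^2-\eta\|r_t\|_S^2+2\eta^2\mathsf V(u)/m.\end{aligned}$$

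Sum over $t$ and use convexity. For (7), take $\nu=2$ and use $T\ge1152\beta n_\star$ together with Lemma 1(a). ∎

This proof uses only that the batches are independent and unbiased, with $\mathbb E\|(\widehat A-A)u\|_2^2\le\mathsf V(u)/m$.

**Lemma 3 (one epoch).** *Fix a norm and $a\le1$. Suppose a batch and an independent randomized solver $\mathcal S$ satisfy, for every $u$,*

$$[A^{-1}(\widehat A-A)u]\le a\|u\|,\qquad[\mathcal S(Au)-u]\le a\|u\|.$$

*If $\theta$ is independent of both, then $\theta^+=\theta-\mathcal S(\widehat g(\theta))$ satisfies*

$$[\theta^+-\bar\theta]\le3a[\theta-\bar\theta]+(1+a)[A^{-1}\widehat g(\bar\theta)].$$

*Proof.* Put $r=\theta-\bar\theta$, $Z=A^{-1}\widehat g(\bar\theta)$ and $X=A^{-1}(\widehat A-A)r$. Then $\widehat g(\theta)=Au$ with $u=r+X+Z$, and

$$\theta^+-\bar\theta=-X-Z-(\mathcal S(Au)-u).$$

By conditioning and Minkowski's inequality, $[\theta^+-\bar\theta]\le a[r]+(1+a)([X]+[Z])$. Now use $[X]\le a[r]$. ∎

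### 6.2 Proof of Theorem 1

**Building instances.** Index the coordinates by $0,\dots,d-1$. Each chain has a base state $o$ with feature zero. An *excursion of flux $f$* is a cycle through $o$ that adds mass $f$ to each of its edges. Excursions may share states.

Their total mass will be at most $32d\mu\le1/2$, and the remaining mass goes on the loop $o\to o$. The resulting law on edges has equal marginals. It is therefore the stationary transition law of an irreducible, aperiodic chain.

A *short excursion* visits one state besides $o$. For every coordinate $i$ not otherwise used, add a short excursion with feature $e_i$ and flux $\mu$. The reward of a state is paid on leaving it, and unspecified rewards are zero. Put $h=\lceil H\rceil$.

Write $\operatorname{ov}$ for one minus the total variation distance between two laws of the $N$ observations. For two instances with the same $B$, the two-point inequality bounds the larger risk below by $\frac14\|\bar\theta_+-\bar\theta_-\|_B^2\operatorname{ov}$. It suffices to prove each of the three terms in (2) separately.

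**The exponential term.** Use one excursion of flux $3/n_\star$ with successive features $\gamma^{h-1}e_0,\dots,\gamma e_0,e_0$. Its last state has reward $\pm t$. Since $\sum_{i<h}\gamma^{2i}\ge H/3$, we have $B\succeq\mu I$.

At $\pm te_0$, the TD error vanishes on every edge leaving a state with nonzero feature. So $\bar\theta=\pm te_0$ and $\mathfrak M=0$. Choose $t$ so that $\|\bar\theta\|_B^2=\Delta$. Only one edge distinguishes the two instances, and therefore

$$\mathcal R_N\ge\Delta(1-3/n_\star)^N\ge\Delta e^{-4N/n_\star}.$$

**The first-order term.** For $\sigma\in\{\pm1\}$, use two short excursions with feature $e_0$, rewards $\pm t$ and fluxes $\mu(1\pm\sigma\varepsilon)/2$. Take $\varepsilon^2=1/(12N\mu)$. Then $A=B=\mu I$, $\bar\theta=\sigma\varepsilon te_0$ and $\mathfrak M\le t^2$.

The Kullback–Leibler divergence between the two data laws is

$$2N\mu\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le6N\mu\varepsilon^2=\frac12.$$

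Pinsker's inequality gives $\operatorname{ov}\ge1/2$. With $t^2=\min\{\mathfrak m,12N\Delta\}$, both instances lie in $\mathcal C$ and $\mathcal R_N\ge t^2/(24N)$.

**The second-order term.** Here coordinate $0$ has an uncertain coupling to each of $k$ slowly varying coordinates. A rare transition makes the target depend on these couplings while adding little to $\mathfrak M$.

*Step 1: common transitions.* Set

$$k=\min\{d-1,\lfloor H\rfloor\}\ge d_H/2,\qquad f=\frac{12}{n_\star},\qquad\varepsilon^2=\frac{n_\star}{288N},\qquad\varrho=\frac1{4N}.$$

Identify $\sigma\in\{\pm1\}^k$ with $\sum_{j=1}^k\sigma_je_j$. Let $x_i=(h+1-i)/(2\gamma h)$ for $1\le i\le h+1$.

For each $j\in\{1,\dots,k\}$, create two excursions with fluxes $f(1\pm\varepsilon\sigma_j)/2$. They start at two *entry states* with features $(e_j\pm e_0)/2$. They then follow one shared *ramp* of $h$ states with features $x_1e_j,\dots,x_he_j$. Also add a short excursion through a state $s_0$, with feature $e_0$ and flux $\mu$.

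On a ramp,

$$x_i-\gamma x_{i+1}=\frac{x_i}H+\frac1{2h}\le\frac3{2H},\qquad\sum_{i\le h}x_i^2\ge\frac H{12}.$$

Hence $Y:=\sum_{i\le h}x_i(x_i-\gamma x_{i+1})$ lies in $[1/12,3]$. On leaving an entry state, $\psi-\gamma\psi'=\pm e_0/2$. The contribution $A^\circ$ of the transitions defined so far therefore satisfies

$$A^\circ e_0=a_0e_0+\frac{f\varepsilon}4\sigma,\qquad A^\circ e_j=fYe_j\quad(1\le j\le k),\tag{8}$$

where $a_0=\mu+kf/4\in[\mu,4\mu]$.

*Step 2: the rare transition.* Let $z_\sigma=A^\circ e_0/(8\mu)$. By (8), $\|z_\sigma\|_2\le7/8$. Add a short excursion with feature $z_\sigma$ and flux $\varrho\le\mu$. The total mass of the excursions is at most $30k\mu+2(d-k)\mu+2\varrho\le32d\mu$.

The ramps, $s_0$ and the padding give $B\succeq\mu I$. The bounds $fh\le18\mu$, $f\le6\mu$ and $kf\le12\mu$ give $B\preceq25\mu I$. Since $A=A^\circ+\varrho z_\sigma z_\sigma^\top$,

$$A^{-1}z_\sigma=\frac{e_0}{8\mu+\varrho\,z_\sigma^\top e_0},\qquad z_\sigma^\top e_0>0.\tag{9}$$

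*Step 3: rewards.* Fix $t>0$ and put $r=4Yt/\varepsilon$. By (8),

$$A^\circ(t\sigma)=8\mu rz_\sigma-ra_0e_0.\tag{10}$$

Give $s_0$ the reward $-ra_0/\mu$, which does not depend on $\sigma$. Give the rare state the reward $tz_\sigma^\top\sigma+8\mu r/\varrho$.

The common transitions then contribute $8\mu rz_\sigma$ to $\mathbb E\widetilde g(t\sigma,\xi)$, and the rare transition contributes its negative. Thus

$$\bar\theta_\sigma=t\sigma,\qquad\|\bar\theta_\sigma\|_B^2\le25\mu kt^2.$$

*Step 4: bounding $\mathfrak M$.* An edge contributes its mass, times its squared TD error, times $\|A^{-1}\psi\|_B^2$. Only three kinds of edges contribute.

- Ramp edges have total mass at most $18k\mu$ and TD error at most $3t/(2H)$ in absolute value. Lemma 1 gives $\|A^{-1}\psi\|_B^2\le H^2/\mu$. They contribute at most $41kt^2$.
- By (9), the edge leaving the rare state contributes at most $25\mu r^2/\varrho=100N\mu r^2$.
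- The edge leaving $s_0$ contributes $\mu^{-1}\|ra_0A^{-1}e_0\|_B^2$. From (10),
$$ra_0A^{-1}e_0=(8\mu r+\varrho tz_\sigma^\top\sigma)A^{-1}z_\sigma-t\sigma.$$
Since $0\le tz_\sigma^\top\sigma\le3\varepsilon t/8\le r$, equation (9) bounds this contribution by $25(2r^2+kt^2)$.

Now $r^2\le Ct^2N/n_\star$, $N\mu\ge1$ and $k\le H\le\mu N^2/n_\star$. It follows that $\mathfrak M\le C\mu t^2N^2/n_\star$. For a small enough $c$, choose $t$ by

$$\mu kt^2=c\min\{\Delta,\ \mathfrak m\,kn_\star/N^2\}.\tag{11}$$

Then $\mathfrak M\le\mathfrak m/2$ and $\|\bar\theta_\sigma\|_B^2\le\Delta/2$.

*Step 5: testing.* Let $\sigma^j$ be $\sigma$ with its $j$th sign reversed. Under every $\sigma$, the sample avoids the rare state with probability $(1-2\varrho)^N\ge1/2$.

Conditionally on this event, the laws under $\sigma$ and $\sigma^j$ differ only on the four edges at the entry states of ramp $j$. Their divergence is

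$$\frac{2Nf}{1-2\varrho}\,\varepsilon\log\frac{1+\varepsilon}{1-\varepsilon}\le12Nf\varepsilon^2=\frac12.$$

Hence $\operatorname{ov}(\sigma,\sigma^j)\ge1/4$. Apply the two-point inequality to each coordinate, as in Assouad's lemma. The risk averaged over $\sigma$ is at least

$$\frac\mu4\sum_{j=1}^k2^{-k}\sum_\sigma(\bar\theta_\sigma-\bar\theta_{\sigma^j})_j^2\operatorname{ov}(\sigma,\sigma^j)\ge\frac{\mu kt^2}4.\tag{12}$$

Finally, the instances must share one state space and one feature map. In instance $\sigma$, add the rare states of all $\sigma'\ne\sigma$, each with reward zero and flux $\iota>0$. This preserves $B\succeq\mu I$.

The quantities $\mathfrak M$, $\|\bar\theta_\sigma\|_B^2$ and the left side of (12) are continuous at $\iota=0$. For small $\iota$, all the instances therefore lie in $\mathcal C$, and $\mathcal R_N\ge\mu kt^2/8$. Together with (11), this completes the proof. ∎

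### 6.3 Proof of Theorem 2

Let $\omega_k=144H/(\beta m_k)$ and $\|u\|_{(k)}^2=\|u\|_B^2+\omega_k\mathsf V(u)$. These norms are nonincreasing in $k$. Since $\omega_k\le H/\nu$, they satisfy $\|u\|_{(k)}^2\le2H\|u\|_S^2$.

By Lemma 2,

$$[\mathrm{TD}_{m_k}(Au)-u]_{(k)}^2\le\frac{8\kappa H}T\|u\|_B^2+\frac{H}{\beta m_k}\mathsf V(u)\le\frac{\|u\|_{(k)}^2}{144}.$$

By Lemma 1, the batch of size $Tm_k$ satisfies

$$[A^{-1}(\widehat A-A)u]_{(k)}^2\le\frac{2Hn_\star}{Tm_k}\mathsf V(u)\le\frac{\|u\|_{(k)}^2}{144}.$$

Also $Tm_k\ge2^{k-K}N$ and $\omega_k\le CH^2/(\mu Tm_k)$. Therefore

$$[A^{-1}\widehat g(\bar\theta)]_{(k)}^2\le\frac{(1+\omega_k\varsigma^2)\mathfrak M}{Tm_k}\le4^{K-k}\Xi^2,\qquad\Xi^2:=\Big(1+\frac{C\varsigma^2H^2}{\mu N}\Big)\frac{\mathfrak M}N.$$

Iterating Lemma 3 with $a=1/12$ gives

$$[\theta_K-\bar\theta]_B\le4^{-K}\sqrt{(1+H\varsigma^2/\nu)\Delta_0}+\tfrac{13}6\Xi.$$

Squaring proves the error bound. The number of samples is $2T\sum_km_k$, which has the stated size. ∎

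### 6.4 Proof of Theorem 3

We first isolate what is needed from the batches, so that the argument also covers Theorem 4.

**Proposition 1.** *Run Algorithm 2 with some $\bar n>0$, independent batches, and a subroutine satisfying (7). Suppose a norm $\|\cdot\|_\sharp$ satisfies*

$$\|u\|_\sharp^2\le\bar n\|u\|_S^2,\qquad\|u\|_\sharp^2\le\frac{2\bar nd_H}{H}\|u\|_B^2.\tag{13}$$

*Suppose each batch of size $n\ge n_\circ$ drawn outside the subroutine satisfies*

$$[(\widehat A-A)u]_{S^{-1}}^2\le\frac8n\|u\|_\sharp^2,\qquad[A^{-1}\widehat g(\bar\theta)]_B\le\mathcal E(n),\tag{14}$$

*where $\mathcal E(x)$ is nonincreasing and $x\mathcal E(x)$ is nondecreasing on $(0,\infty)$. Then*

$$\mathbb E\|\widehat\theta-\bar\theta\|_B^2\le\tfrac12\,16^{-K}\Delta_0+(1+\delta)^3\Big(1+\frac{5832\,\bar nd_H}{\delta^7N}\Big)\mathcal E(N)^2.$$

The next lemma is used to verify (14). It says that a balanced batch competes with every control variate that is linear in $D$.

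**Lemma 4.** *Let $F(\xi)$ take values in a Euclidean space, and let $\widehat F=n^{-1}\sum_ip_iF(\xi_i)$ with the weights (4). For every linear map $\Lambda$ into that space,*

$$\mathbb E\|\widehat F-\mathbb EF\|_2^2\le\frac{\mathbb E\|F-\Lambda(D)\|_2^2}{(1-\delta)n}+\frac{2\|\Lambda\|_{\rm HS}^2}{\delta n^2}.$$

We prove both statements below, after deducing the theorem. Define

$$\|u\|_\sharp^2=\min_w\big\{n_\star\|u-w\|_S^2+d\|w\|_2^2\big\}.\tag{15}$$

This is a positive definite quadratic form. The choices $w=0$ and $w=u$ give (13) with $\bar n=n_\star$.

Let $w$ attain the minimum. By (3),

$$\widetilde Au-Dw=\psi(\psi-\gamma\psi')^\top(u-w)+(\psi'-\gamma\psi)\psi'^\top w.$$

For the first term, use $\|\psi\|_{S^{-1}}^2\le n_\star$ and Lemma 1(b). For the second, use $|\psi'^\top w|\le\|w\|_2$ and $\mathbb E\|\psi'-\gamma\psi\|_{S^{-1}}^2\le2d$, which also follows from Lemma 1(b). We obtain

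$$\mathbb E\|\widetilde Au-Dw\|_{S^{-1}}^2\le4\|u\|_\sharp^2.\tag{16}$$

Apply Lemma 4 to $F=S^{-1/2}\widetilde Au$ and $\Lambda(D)=S^{-1/2}Dw$. Here

$$\|\Lambda\|_{\rm HS}^2=\operatorname{tr}(S^{-1})\|w\|_2^2\le n_\star\|u\|_\sharp^2.$$

For $n\ge n_\star/\delta$, the resulting bound is at most $(16/3+2)\|u\|_\sharp^2/n$. This proves the first part of (14).

Next apply Lemma 4 to $F=B^{1/2}A^{-1}\widetilde g(\bar\theta,\xi)$. This gives the second part with $\mathcal E(x)^2=\mathfrak M_x/((1-\delta)x)$. Both monotonicity conditions follow from the definition of $\mathfrak M_x$. Since $(1+\delta)^3/(1-\delta)\le1+7\delta$, Proposition 1 yields (5).

If $d\ge H$ and the batches are plain, take $\|u\|_\sharp^2=n_\star\|u\|_S^2$ and $\mathcal E(x)^2=\mathfrak M/x$. Then (13) and (14) follow directly from Lemma 1.

It remains to count samples. The levels sum to at most

$$2\delta N+\frac{1+4\delta/3}{1-\delta}N\le(1+6\delta)N.$$

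There are $K+L+L^2$ batches outside the subroutine, each exceeding its level by at most $n_\circ+1$. There are $K+L^2$ subroutine calls, each using $T$ batches and $Tm\le Cn_\star$ samples. Finally, $L\le C_\delta\log(2H)$. ∎

#### 6.4.1 Proof of Lemma 4

By summing over coordinates, we may assume that $F$ is scalar and $\Lambda(D)=\langle W,D\rangle$. Put $\eta=\delta/2$ and $F_i=F(\xi_i)$. Run the Widrow–Hoff recursion through the batch in reverse order:

$$W_n=0,\qquad r_i=F_i-\langle W_i,D_i\rangle,\qquad W_{i-1}=W_i+\eta r_iD_i.$$

Then $F_i=r_i+\eta\sum_{j>i}r_j\langle D_i,D_j\rangle$. By (4),

$$\sum_ip_iF_i=\sum_jr_j\Big(p_j+\eta\sum_{i<j}p_i\langle D_i,D_j\rangle\Big)=\sum_jr_j.$$

The matrix $W_i$ depends only on $\xi_{i+1},\dots,\xi_n$, and $\mathbb ED_i=0$. So the variables $r_i-\mathbb EF$ are martingale differences in reverse time. Consequently,

$$\mathbb E(\widehat F-\mathbb EF)^2\le n^{-2}\sum_i\mathbb Er_i^2.$$

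We bound this sum as in [3]. Put $b_i=F_i-\langle W,D_i\rangle$. Since $\|D_i\|_F^2\le2$,

$$\|W_{i-1}-W\|_F^2-\|W_i-W\|_F^2\le\eta\{2r_ib_i-(2-\delta)r_i^2\}\le\eta\Big\{\frac{b_i^2}{1-\delta}-r_i^2\Big\}.$$

Summing gives $\sum_ir_i^2\le(1-\delta)^{-1}\sum_ib_i^2+\|W\|_F^2/\eta$. Take expectations. ∎

#### 6.4.2 Proof of Proposition 1

We repeatedly use that $\mathcal E(n)\le(N/x)\mathcal E(N)$ for a batch of size $n$ and level $x\le N$.

**Phase I.** By Lemma 1(c), (13), (14) and (7), Lemma 3 applies in the $S$-norm with $a=1/12$. Since $S\preceq2B$, the output $\theta^{\rm I}$ of this phase satisfies

$$[\theta^{\rm I}-\bar\theta]_S\le\sqrt2\big(4^{-K}\sqrt{\Delta_0}+3\mathcal E(N)/\delta\big).\tag{17}$$

**The norm for Phase II.** In epoch $l$, put

$$a=\frac{\delta^3}3,\qquad n'=n_\circ+\delta x_l,\qquad\omega_l=\frac{324H}{a^2n'},\qquad\|u\|_{(l)}^2=\|u\|_B^2+\omega_l\|u\|_\sharp^2.$$

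These norms are nonincreasing in $l$. The choice of $n_\circ$ gives $\omega_l\le H/\bar n$, so

$$\|u\|_{(l)}^2\le2H\|u\|_S^2.\tag{18}$$

The batch in step 1 has size at least $n'$. By (14) and (18),

$$[A^{-1}(\widehat A-A)u]_{(l)}^2\le\frac{16H}{n'}\|u\|_\sharp^2\le a^2\|u\|_{(l)}^2.$$

This is the first hypothesis of Lemma 3.

**The solver in step 2.** Fix $y=Au$. Let $r_j=u_j-u$ and $X_j=A^{-1}(\widehat A-A)u_{j-1}$, where $\widehat A$ comes from the $j$th batch, of size $n_j$. The input to the subroutine is $-A(r_{j-1}+X_j)$. By (7), (13) and (14),

$$[r_j]_S\le\tfrac1{12}[r_{j-1}]_S+\tfrac{13}{12}[X_j]_S,\qquad[X_j]_S\le\sqrt{8/n_j}\,\big(\|u\|_\sharp+\sqrt{\bar n}\,[r_{j-1}]_S\big).$$

Since $n_j\ge3000\bar n$ and $n_j\ge4^{j-L}n'$,

$$[r_j]_S\le\tfrac14[r_{j-1}]_S+3.1\cdot2^{L-j}\|u\|_\sharp/\sqrt{n'}.$$

Iterate from $r_0=-u$ and apply (18). Because $4^{-L}\le\delta^3/(12\sqrt H)$,

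$$[r_L]_{(l)}\le2\sqrt H\,4^{-L}\|u\|_B+9\sqrt{H/n'}\,\|u\|_\sharp\le\tfrac a2\big(\|u\|_B+\sqrt{\omega_l}\|u\|_\sharp\big)\le a\|u\|_{(l)}.$$

This is the second hypothesis of Lemma 3.

**Combining the epochs.** Put $\Xi^2=(1+5832\bar nd_H/(\delta^7N))\mathcal E(N)^2$. The second inequality in (13) gives

$$[A^{-1}\widehat g(\bar\theta)]_{(l)}^2\le\Big(1+\frac{2\omega_l\bar nd_H}H\Big)\mathcal E(x_l)^2\le\delta^{-3(L-l)}\Xi^2.$$

Each epoch contracts by $3a=\delta^3$. Hence

$$[\widehat\theta-\bar\theta]_B\le\delta^{3L}\sqrt{2H}\,[\theta^{\rm I}-\bar\theta]_S+\frac{1+a}{1-\delta^{3/2}}\Xi.$$

Insert (17) and use $\delta^{3L}\le4^{-L}$. For $\delta\le1/4$, this gives

$$[\widehat\theta-\bar\theta]_B\le\delta^34^{-K}\sqrt{\Delta_0}+\Big(\frac{\delta^2}2+\frac{1+a}{1-\delta^{3/2}}\Big)\Xi\le\delta^34^{-K}\sqrt{\Delta_0}+(1+\delta)\Xi.$$

The inequality $(x+y)^2\le(1+1/\delta)x^2+(1+\delta)y^2$ completes the proof. ∎

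### 6.5 Proof of Theorem 4

**Reduction to independent blocks.** Let $\alpha(t)=\max_{s,s'}|P^t(s,s')/\pi(s')-1|$. This function is nonincreasing. It is also submultiplicative, because

$$P^{t+t'}-\mathbf1\pi=(P^t-\mathbf1\pi)(P^{t'}-\mathbf1\pi).$$

Thus $\alpha(t)\le2^{-\lfloor t/\tau\rfloor}$ for $t\ge\tau$.

All batch lengths are deterministic. The joint law of the $Q$ retained blocks therefore has density at most $(1+\delta/Q)^Q\le e^\delta$ with respect to independent stationary blocks. It suffices to bound the risk under the latter law and multiply by $e^\delta$.

**Variance of a block.** Let $F(\xi)$ be centered and vector-valued, and put $\Gamma_j=\mathbb E\langle F(\xi_0),F(\xi_j)\rangle$. Cauchy–Schwarz gives $|\Gamma_j|\le\Gamma_0$. For $j\ge1$, the density of $(\xi_0,\xi_j)$ relative to the product law is within $\alpha(j-1)$ of one. Hence

$$|\Gamma_j|\le2^{-\lfloor(j-1)/\tau\rfloor}\Gamma_0,\qquad\sum_{j\ge1}|\Gamma_j|\le2\tau\Gamma_0,\qquad\sum_{j\ge1}j|\Gamma_j|\le4\tau^2\Gamma_0.$$

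The mean $\widehat F$ over a block of length $n$ thus satisfies

$$\mathbb E\|\widehat F\|_2^2\le\frac{5\tau\Gamma_0}n,\qquad\mathbb E\|\widehat F\|_2^2\le\frac1n\sum_{j\in\mathbb Z}\Gamma_j+\frac{8\tau^2\Gamma_0}{n^2}.\tag{19}$$

**Checking Proposition 1.** The first bound in (19) and the remark after Lemma 2 show that the enlarged subroutine batches satisfy (7).

Let $w$ attain the minimum in (15). Along a block, $\sum_iD_i$ telescopes to a matrix of operator norm at most one. Write $\widetilde A_iu=(\widetilde A_iu-D_iw)+D_iw$. For $n\ge n_\star$, (16) and (19) give

$$[(\widehat A-A)u]_{S^{-1}}^2\le\frac{40\tau}n\|u\|_\sharp^2+\frac{2n_\star}{n^2}\|w\|_2^2\le\frac{42\tau}n\|u\|_\sharp^2.$$

So (13) and the first part of (14) hold for the norm $\sqrt{6\tau}\|\cdot\|_\sharp$, with $\bar n=6\tau n_\star$.

By (19), the second part holds with $\mathcal E(x)^2=\mathfrak M_{\rm Mkv}/x+8\tau^2\mathfrak M/x^2$. If $\bar v=v^*$, the Bellman equation makes $\widetilde g(\bar\theta,\xi_t)$ a martingale difference sequence, and we may take $\mathcal E(x)^2=\mathfrak M/x$.

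Proposition 1, together with $e^\delta\le2$ and $e^\delta(1+\delta)^3\le1+7\delta$, gives the error bound. The samples are counted as in Section 6.4, with the discarded transitions added. ∎

## 7 Discussion

For independent stationary transitions, two sample sizes govern policy evaluation. The initial error decays on the scale $H/\mu$, and the rate $\mathfrak M/N$ becomes attainable on the scale $H\min\{d,H\}/\mu$. Between the two, the minimax stochastic error decreases as $N^{-2}$.

Several questions remain open. Our bounds do not match in the window $n_\star\le N\le Cn_\star\log^2(2H)$, and we have not proved a Markovian counterpart of Theorem 1. The second-order lower bound uses a rare large reward, so tail assumptions on the TD error might permit a better rate. We do not know whether Theorem 3 can be achieved with $O(d)$ memory when $d<H$. Finally, we have neither optimized the constants nor improved the dependence of the oracle complexity on $\kappa$.
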